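# The minimax exponent in nonparametric accelerated failure-time models with mean independent instruments and random censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a nonparametric accelerated failure-time model with endogenous regressors and $q$ mean independent instruments. The response is bounded and is independent of the censoring time given the instruments. As functions of the instruments, the bounded censoring hazard and the survivor function of the response have Hölder smoothness $\alpha\ge0$ and $\gamma\ge0$. The survivor function may vanish. We assume design densities bounded above and below, at most $q$ regressors, a source condition of order $\beta$, an approximation condition of order $a$ on the unknown conditional expectation operator, and $\gamma\le\rho=a(\beta+1)$. We construct an estimator whose squared $L^2$ risk is at most
$$n^{-2\theta\beta/(\beta+1)+o(1)},\qquad \theta=\min\Big\{\frac{\rho}{2\rho+q},\ \frac{\alpha+\gamma}{\gamma+q}\Big\}.$$
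With exactly $q$ regressors, we prove that this exponent is minimax. When the second term in the minimum exceeds the first, the $o(1)$ disappears and we obtain the uncensored rate stated by Centorrino and Florens (2021). This can happen without any smoothness of the censoring hazard. When the second term is smaller, no estimator attains that rate uniformly.

**MSC2020 subject classifications:** Primary 62N02, 62G08; secondary 62C20.

**Keywords and phrases:** Censoring, instrumental variables, minimax rate, redistribution to the right, Landweber-Fridman.

## 1. Introduction

The object of this paper is the function $\varphi$ in the accelerated failure-time model
$$T=\varphi(Z)+U,\qquad \mathbb E(U\mid W)=0. \tag{1.1}$$
Here $T$ is a log-duration, $Z$ is a vector of $p$ possibly endogenous regressors, and $W$ is a vector of $q$ instruments. In place of $T$, the data record $Y=T\wedge C$ and $\delta=\mathbb 1(T\le C)$. The censoring time $C$ is independent of $T$ given $W$, and its law may depend on $W$ in an unknown way.

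Centorrino and Florens [7] estimate $\varphi$ in two steps. They transform the response as in [12], using a kernel estimator of the censoring law, and then run the Landweber-Fridman iteration. When $\varphi$ satisfies a source condition of order $\beta$ and $\mathbb E(T\mid W)$ has $\rho$ derivatives, their Theorem 4.1 gives the squared error
$$n^{-2\theta_0\beta/(\beta+1)},\qquad \theta_0=\frac{\rho}{2\rho+q}, \tag{1.2}$$
which is also the rate without censoring. Their proof takes the bias of the estimated censoring law to be of order $\rho$ in the bandwidth. This corresponds to $\rho$ derivatives in $w$ of the conditional laws of both $T$ and $C$. Model (1.1) gives a reason for the conditional mean of $T$ to be that smooth, but none for these laws.

We determine how much smoothness is needed, and what happens when there is less. Let $\alpha$ and $\gamma$ be the Hölder exponents, in $w$, of the censoring hazard and of the survivor function of $T$, and set
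$$\theta_1=\frac{\alpha+\gamma}{\gamma+q},\qquad \theta=\theta_0\wedge\theta_1. \tag{1.3}$$
We work with a bounded response, a bounded censoring hazard, $\gamma\le\rho$, and the conditions on the law of $(Z,W)$ in Section 4.1. We prove three things.

First, if $\theta_1>\theta_0$, a new transformation of the response leads to the rate (1.2), for every $\beta>0$. For a censoring hazard that is only bounded and measurable, the condition reads $1/\gamma<1/q+1/\rho$. With one instrument, a survivor function that is Lipschitz in $w$ is therefore always enough.

Second, if $\theta_1\le\theta_0$, the same procedure has risk at most $n^{-2\theta_1\beta/(\beta+1)+\varepsilon}$ for every $\varepsilon>0$.

Third, when $p=q$, neither exponent can be improved, even if the law of $(Z,W)$ is known. Censoring thus leaves the minimax exponent unchanged if and only if $\theta_1\ge\theta_0$.

The exponent $\theta_1$ comes from the right tail of $T$, where few subjects remain at risk. Over a cube of side $h$, a tail of mass $h^\gamma$ can change by a constant factor, and the censoring hazard can change by $h^\alpha$. If $nh^{q+\gamma}$ is small, the cube holds too few subjects in that tail to separate the two changes. An error of order $h^{\alpha+\gamma}$ remains in the conditional mean.

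Our bounds match up to constants when $\theta_1>\theta_0$, and up to a factor $n^{\varepsilon}$ otherwise. The tuning parameters depend on the smoothness indices. We do not study the nonlinear estimator that [7] proposes for fully independent instruments, although Remark 2 bears on it.

To our knowledge, [7] remains the reference for rates in model (1.1) under censoring, and no lower bound reflecting the censoring was available. Other work on censored durations with instruments treats discrete regressors [3] or finite-dimensional structural parameters [4, 6]. Without censoring, minimax rates are given by Chen and Reiss [8]; see also [16]. For exogenous regressors, Rubin and van der Laan [20] introduce a doubly robust transformation. Sandqvist [21] shows that it performs like its oracle version when the product of two nuisance errors is small enough. The closest minimax result is that of Kennedy et al. [11] for conditional treatment effects. Their threshold would read $(\alpha+\gamma)/q\ge\theta_0$ in our notation, so the vanishing risk set replaces $q$ by $q+\gamma$. A similar change occurs when a density that may vanish is estimated in Hellinger distance [5].

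Our transformation develops Efron's redistribution to the right [9], which Malani [14] adapted to disease markers. It uses polynomial matching, as in [10], and barycentric spanners [2]. Taking two disjoint sets of neighbours to obtain a product of biases is the idea behind double cross-fitting [15, 17]. The analysis of the discretized iteration is in the spirit of [18]. The lower bound uses local mixtures [19] whose moments agree to a high order [13], as Aronow and Lopatto [1] do for variance estimation under rough design. Here the instruments are uniformly distributed, and it is the risk set that is rough.

## 2. Identification

We take $Z\in[0,1]^p$, $W\in[0,1]^q$ and $\varphi\in L^2_Z$. Let $A:L^2_Z\to L^2_W$ be the operator $A\varphi=\mathbb E(\varphi(Z)\mid W)$, with adjoint $A^*$. Write
$$S(t\mid w)=\mathbb P(T>t\mid W=w),\qquad r(w)=\mathbb E(T\mid W=w),$$
so that (1.1) becomes $A\varphi=r$. A constant $L\ge2$ is fixed throughout.

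**Assumption 2.1.** *$T\in[0,1]$ and $T\perp\!\!\!\perp C\mid W$. For a measurable function $\lambda$ with values in $[0,L]$,*
$$\mathbb P(C>t\mid W=w)=\exp\Big(-\int_0^t\lambda(s\mid w)\,ds\Big),\qquad 0\le t\le1.$$

**Assumption 2.2.** *$A$ is injective.*

Assumption 2.1 gives $\mathbb P(C>1\mid W)\ge e^{-L}$, which is the follow-up condition of [7]. Assumption 2.2 is completeness. Together they identify $\varphi$ [7, Proposition 2.1]. We place no lower bound on $S$: a bounded continuous response has a survivor function that reaches zero, and censoring may continue until it does.

## 3. Estimation

### 3.1. Framework

The data are $n\ge3$ independent copies of $(Y,\delta,Z,W)$, whose indices we call subjects. The estimator depends on a degree $\ell\ge1$, a number of iterations $N$, and two powers of two $h\le b\le 1$. We call dyadic cubes of side $b$ *blocks*, and those of side $h$ *boxes*. Let $D=\binom{\ell+q}{q}$ be the dimension of the polynomials in $w$ of degree at most $\ell$, and let $\Lambda=\log n$.

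We use the following fact [2]. A compact set whose linear span has dimension $k$ contains $k$ elements such that every element of the set is a combination of them with coefficients in $[-1,1]$. Indeed, one takes $k$ elements that maximize the absolute determinant and applies Cramer's rule. We call them a *spanner*, and we break ties by a fixed measurable rule.

### 3.2. Transformation of the response

When a subject is censored, we move weight among the subjects still at risk. Steps 1 to 3 build the directions in which weight moves. They depend only on $W_1,\dots,W_n$ and on the set $R$ of subjects at risk.

1. **Auxiliary coordinates.** For a box $B$, let $I_B=\{i:W_i\in B\}$. Call $P\in\mathbb R^{I_B}$ *polynomial* if it lists the values at the $W_i$ of a polynomial of degree at most $\ell$. Let $\mathcal J_B$ be the family of sets $\{i\in I_B:P_i>0\}$ with $P$ polynomial. Let $\mathcal K_B$ be the set of polynomial vectors with nonnegative entries such that
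$$\sum_{i\in J}P_i\le\Lambda\,(|J\cap R|+\Lambda)\qquad\text{for all }J\in\mathcal J_B. \tag{3.1}$$
This set is compact and contains a positive constant vector. Take a spanner $P^1,\dots,P^D$, padded with zero vectors if necessary. Then $P^+=\sum_kP^k$ has positive entries, and we set
$$X_i=(P_i^1,\dots,P_i^D)/P_i^+\in[0,1]^D .$$
Let $\Phi_i\in\mathbb R^d$ list the monomials in $W_i$ of degree at most $\ell$ and the monomials in $X_i$ of degree at most $D+1$.

2. **Panels.** Each block is the root of a tree of cells. We halve all coordinates of $W$ repeatedly until we reach the boxes. From there on we halve all coordinates of $X$. A cell has at most $2^D$ children. Starting from the root, each cell considers the subjects of $R$ that lie in it and that no ancestor has taken. It takes a *first panel*, whose vectors $\Phi_i$ form a spanner for these subjects. It then takes a *second panel* in the same way from those that remain. Since $\Phi_i\ne0$, every subject of $R$ is taken by exactly one cell.

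3. **Contrasts.** Let $e_j$ be the $j$th unit vector of $\mathbb R^n$. If $j$ is taken by a root, put $u_j=v_j=e_j$. Otherwise, call the parent of the cell that takes $j$ the *donor cell* of $j$. We can write $\Phi_j=\sum_i c_{ji}\Phi_i$ over the first panel of the donor cell, and $\Phi_j=\sum_ic'_{ji}\Phi_i$ over its second panel, with coefficients in $[-1,1]$. Put
$$u_j=e_j-\sum_ic_{ji}e_i,\qquad v_j=e_j-\sum_ic'_{ji}e_i .$$

4. **Redistribution.** Apply Steps 1 to 3 to $R(t)=\{i:Y_i\ge t\}$. For $k\in R(t)$, define a matrix $\Gamma_k(t)$ by
$$\Gamma_k(t)\,\omega=\omega-\sum_{j\in R(t)}\omega_j\,u_{jk}\,v_j,\qquad\omega\in\mathbb R^n, \tag{3.2}$$
where $u_{jk}$ is the $k$th entry of $u_j$. Let $k_1,\dots,k_m$ be the censored subjects in increasing order of time; almost surely there are no ties among them. The transformed responses are
$$\hat V=\Gamma_{k_1}(Y_{k_1})^\top\cdots\Gamma_{k_m}(Y_{k_m})^\top(Y_1,\dots,Y_n)^\top. \tag{3.3}$$

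Three properties of the contrasts follow directly from the construction.

* **(P1)** $u_{jk}v_{jk}=\mathbb 1(j=k)$, because the two panels are disjoint and do not contain $j$.
* **(P2)** The vectors $u_j$ and $v_j$ have entries in $[-1,1]$, and their supports are subsets of $R$ of size at most $d+1$. A cell is the donor cell of at most $2^{D+1}d$ subjects. Hence each subject lies in a bounded number of supports.
* **(P3)** If $j$ has a donor cell, then $u_j$ and $v_j$ are supported in that cell. They annihilate polynomials in $W$ of degree at most $\ell$ and polynomials in $X$ of degree at most $D+1$.

By (P1), the update (3.2) sets the weight of subject $k$ to zero. Property (P2) keeps the weights stable, and (P3) makes the bias a product of two approximation errors. Step 1 is needed because $\mathbb E(T\mid T>t,W=w)$ is a ratio with denominator $S(t\mid w)$. Near the zeros of $S$, polynomials in $w$ can approximate this ratio poorly. Polynomials in $X$ approximate it well for all but a few subjects.

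### 3.3. Landweber-Fridman iteration

Consider the functions of $z$, and those of $w$, that are polynomials of degree at most $\ell$ on each dyadic cube of side $b$. We write $\Pi_b$ for the orthogonal projection onto this space, in $L^2_Z$ or in $L^2_W$.

Let $\hat r$ and $\hat Ag$ be the least squares fits of $\hat V_i$ and $g(Z_i)$ by such a function of $W_i$. Let $\hat A^*g$ be the least squares fit of $g(W_i)$ by such a function of $Z_i$. Starting from $\hat\varphi_0=0$, compute
$$\hat\varphi_{k+1}=\hat\varphi_k+\tfrac12\hat A^*(\hat r-\hat A\hat\varphi_k),\qquad k=0,\dots,N-1. \tag{3.4}$$
The estimator is $\hat\varphi=\hat\varphi_N$. We set $\hat\varphi=0$ instead if a Gram matrix is singular or if $\int\hat\varphi_N^2(z)\,dz>n$.

## 4. Rates of convergence

### 4.1. Framework

Fix $a,\beta>0$, $\rho=a(\beta+1)$, $\alpha\ge0$ and $0\le\gamma\le\rho$. Put $\nu=\beta\vee1$, and fix an integer $\ell\ge\max(1,\alpha,\gamma,a\nu)$. The numbers $\theta_0,\theta_1,\theta$ are those of (1.2) and (1.3).

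We write $\|g\|_{C^0}$ for the supremum norm. For $s>0$, let $k$ be the largest integer below $s$. Then $\|g\|_{C^s}$ is the maximum of the supremum norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$.

**Assumption 4.1.** *$p\le q$, and $Z$ and $W$ have marginal densities with values in $[1/L,L]$.*

**Assumption 4.2.** *For every $t\in[0,1]$, $\|\lambda(t\mid\cdot)\|_{C^\alpha}\le L$ and $\|S(t\mid\cdot)\|_{C^\gamma}\le L$.*

**Assumption 4.3.** *For every dyadic side length $b$,*
$$\|(I-\Pi_b)(A^*A)^{\nu/2}\|+\|(I-\Pi_b)(AA^*)^{\nu/2}\|\le Lb^{a\nu}.$$

Assumption 4.2 asks for no smoothness in $t$. For $\alpha=0$, it adds nothing about the censoring to Assumption 2.1. A survivor function with more than $\rho$ derivatives is covered by taking $\gamma=\rho$, in which case $\theta_1>\theta_0$.

Assumption 4.3 says that $A$ and $A^*$ gain $a$ derivatives. It takes the place of the conditions in [7] on the joint density of $(Z,W)$, and Remark 1 explains how to use our transformation under those conditions instead. The relation $\rho=a(\beta+1)$ is the one in [7, Remark 5].

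**Example 1.** *Let $p=q$, let $W$ be uniform, and let $Z$ equal $W$ plus an independent error, modulo one. Let the error density be the Bessel kernel of order $a$, which is positive and has Fourier transform $(1+4\pi^2|k|^2)^{-a/2}$ [22, Chapter V]. Write $H^s$ for the periodic Sobolev space whose squared norm weights the Fourier coefficients by $(1+4\pi^2|k|^2)^{s}$. Then $A=A^*$ is an isometry from $H^s$ onto $H^{s+a}$, so that*
$$\|\varphi\|=\|r\|_{H^a},\qquad\|(A^*A)^{-\beta/2}\varphi\|=\|r\|_{H^\rho}. \tag{4.1}$$
*Assumptions 2.2 and 4.1 hold. Assumption 4.3 holds for $L$ large enough, because $\|(I-\Pi_b)g\|$ is at most a constant times $b^s\|g\|_{H^s}$ for $0\le s\le\ell$.*

From now on, $b$ and $h$ are the largest powers of two not exceeding $n^{-1/(2\rho+q)}$ and $n^{-1/(\gamma+q)}$, and $N=\lceil n^{2\theta/(\beta+1)}\rceil$. Thus
$$nb^q\asymp n^{2\theta_0},\qquad nh^{q+\gamma}\asymp1,\qquad h^{\alpha+\gamma}\asymp n^{-\theta_1}. \tag{4.2}$$
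The constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters, and on $\varepsilon$ where it appears.

### 4.2. Upper bound

The first result compares local averages of the transformed responses with those of the uncensored ones.

**Proposition 4.1.** *Let Assumptions 2.1, 4.1 and 4.2 hold. Let $c_1,\dots,c_n\in[-1,1]$ be functions of $(W_1,\dots,W_n)$, with $c_i=0$ unless $W_i$ lies in a given block. Then, for every $\varepsilon>0$,*
$$\mathbb E\Big(\frac1{nb^q}\sum_{i=1}^nc_i(\hat V_i-T_i)\Big)^2\lesssim n^{-2\theta_0}+n^{-2\theta_1+\varepsilon}.$$

**Theorem 4.1.** *Let (1.1) and Assumptions 2.1, 2.2 and 4.1–4.3 hold.*

*(i) Suppose that $\varphi=(A^*A)^{\beta/2}f$ with $\|f\|\le L$. Then, for every $\varepsilon>0$,*
$$\mathbb E\|\hat\varphi-\varphi\|^2\lesssim n^{-2\theta\beta/(\beta+1)+\varepsilon}.$$
*If $\theta_1>\theta_0$, then*
$$\mathbb E\|\hat\varphi-\varphi\|^2\lesssim n^{-\frac{2\rho\beta}{(2\rho+q)(\beta+1)}}.$$

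*(ii) Suppose that $\varphi=(I-\log A^*A)^{-\beta/2}f$ with $\|f\|\le L$, and that $\alpha+\gamma>0$. Then*
$$\mathbb E\|\hat\varphi-\varphi\|^2\lesssim(\log n)^{-\beta}.$$

The two parts correspond to the strong and weak source conditions of [7, Theorem 4.1]. Under the weak condition, any positive smoothness of either conditional law gives the logarithmic rate.

**Remark 1** (Kernel estimators). *Censoring enters Theorem 4.1 of [7] only through their Proposition 4.1(i), which concerns a kernel regression of the transformed response on $W$. A bounded, compactly supported kernel with bandwidth of order $b$ meets a bounded number of blocks. Suppose that $\theta_1>\theta_0$ and that the kernel density estimator of $W$ is bounded away from zero with probability tending to one. By Proposition 4.1, the regressions of $\hat V$ and of $T$ then differ by $O_P(n^{-2\theta_0})$ in squared $L^2$ norm. Our transformation can therefore also replace theirs in their own estimator.*

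**Remark 2** (Functions of the response and the regressors). *Suppose in addition that $(T,Z)\perp\!\!\!\perp C\mid W$ and $\|f_{T,Z|W}(t,z\mid\cdot)\|_{C^\gamma}\le L$ for all $(t,z)$. Let $g$ be measurable with values in $[0,1]$. Proposition 4.1 remains true if $Y_i$ in the last factor of (3.3) is replaced by $g(Y_i,Z_i)$, and $T_i$ by $g(T_i,Z_i)$. In the proof, one adds the $Z_i$ to the filtration $\mathcal G_t$ and takes $M(w)=\mathbb E(g(T,Z)\mathbb 1(T>t)\mid W=w)$. The choice $g=\mathbb 1(t-\varphi(z)>u)$ covers the conditional survivor function of the residual, which [7] needs under full independence.*

### 4.3. Lower bound

Let $\mathcal P$ be the class of laws that satisfy the hypotheses of Theorem 4.1(i).

**Theorem 4.2.** *Let $p=q$, and let $L$ be large enough for Example 1 to satisfy Assumption 4.3. For every $\varepsilon>0$ and all large $n$,*
$$\inf_{\tilde\varphi}\sup_{\mathcal P}\mathbb E\|\tilde\varphi-\varphi\|^2\gtrsim n^{-2\theta_0\beta/(\beta+1)}+n^{-2\theta_1\beta/(\beta+1)-\varepsilon},$$
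*where the infimum is over all estimators. The bound still holds if $(Z,W)$ is known to have the law of Example 1.*

Under these conditions, the two theorems give
$$\lim_{n\to\infty}\frac{\log\inf_{\tilde\varphi}\sup_{\mathcal P}\mathbb E\|\tilde\varphi-\varphi\|^2}{\log n}=-\frac{2\beta}{\beta+1}\min\Big\{\frac{\rho}{2\rho+q},\frac{\alpha+\gamma}{\gamma+q}\Big\}.$$

**Example 2.** *The expansion of the conditional Kaplan-Meier estimator in [7, Lemma A.1] is stated under two derivatives. For $\alpha=\gamma=2\le\rho$, we have $\theta_1>\theta_0$ whenever $q\le6$, and $\theta_1<\theta_0$ whenever $\rho(q-6)>4q$. For instance, take $p=q=10$, $a=20$ and $\beta=1$. The rate (1.2) is $n^{-4/9}$, whereas the minimax risk is $n^{-1/3+o(1)}$. Two derivatives are therefore not enough in general for (1.2) to hold uniformly.*

## Appendix A

The letter $K$ denotes a constant that may change from line to line, and $|\cdot|_m$ is the $\ell^m$ norm of a vector. It suffices to treat large $n$.

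### Proof of Proposition 4.1

We work in the given block, and write $T$ also for the vector $(T_i)$. Define a right-continuous weight process by $\omega(0)=c$, with a jump to $\omega(t)=\Gamma_k(t)\omega(t-)$ when subject $k$ is censored at time $t$. By (P1), this jump sets $\omega_k$ to zero. Later jumps leave $\omega_k$ unchanged, since they only affect subjects at risk. Hence $\omega(1)$ vanishes on the censored subjects, and (3.3) gives
$$c^\top(\hat V-T)=(\omega(1)-\omega(0))^\top T. \tag{A.1}$$

Let $N^c_k(t)=\mathbb 1(Y_k\le t,\delta_k=0)$. Let $\mathcal G_t$ be generated by all the $(W_i,T_i)$ and by these processes up to time $t$. By Assumption 2.1, $N_k^c$ has $\mathcal G_t$-intensity $\mathbb 1(k\in R(t))\lambda_k(t)$, where $\lambda_k(t)=\lambda(t\mid W_k)$. The risk set and the contrasts are predictable. For fixed $n$ the weights are bounded by a constant, so all the expectations below are finite.

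**Lemma A.1.** *For each $m\ge2$, there is a constant $K_m$ such that $\mathbb E|\omega(t)|_m^m\le K_m\,nb^q$ for all $t\in[0,1]$.*

*Proof.* Let $\mathcal N(k)$ be the union of the supports of the $v_j$ with $u_{jk}\ne0$. It contains these indices $j$. By (P2), it has bounded size, and each subject belongs to $\mathcal N(k)$ for a bounded number of $k$.

The vector $\Gamma_k(t)\omega$ differs from $\omega$ only on $\mathcal N(k)$. There, its entries are at most $K\max_{i\in\mathcal N(k)}|\omega_i|$ in absolute value. Therefore
$$\sum_{k\in R(t)}\lambda_k(t)\big(|\Gamma_k(t)\omega|_m^m-|\omega|_m^m\big)\le K_m|\omega|_m^m .$$
Compensating the jumps of $|\omega(t)|_m^m$, we obtain
$$\mathbb E|\omega(t)|_m^m\le\mathbb E|c|_m^m+K_m\int_0^t\mathbb E|\omega(s)|_m^m\,ds .$$
Since $\mathbb E|c|_m^m\le Lnb^q$, Gronwall's inequality gives the claim. □

For $i\in R(t)$, let $Q_i(t)=\mathbb E(T_i\mid T_i>t,W_i)$, taken to be zero if $S(t\mid W_i)=0$. Define
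$$\Xi(t)=\sum_{j\in R(t)}|u_j^\top\lambda(t)|\;|v_j^\top Q(t)|,$$
where the sum runs over the subjects of the block. We discard the countably many $t$ with $\mathbb P(Y=t)>0$.

**Lemma A.2.** *Uniformly in $t$, $\{\mathbb E\,\Xi(t)^4\}^{1/4}\lesssim\Lambda^{D+1}(1+nb^qn^{-\theta_1})$.*

*Proof.* We drop $t$ from the notation. By (P2), $\Xi\le Kn$ always. It is therefore enough to bound $\Xi$ on an event of probability at least $1-n^{-4}$.

*Step 1: approximation on a box.* Let
$$M(w)=\mathbb E(T\mathbb 1(T>t)\mid W=w)=tS(t\mid w)+\int_t^1S(s\mid w)\,ds .$$
Then $0\le M\le S$, $\|M\|_{C^\gamma}\le L$ and $Q=M/S$. On a box $B$, both $S$ and $M$ are within $\eta=K_0h^\gamma$ of polynomials of degree at most $\ell$, for a constant $K_0$. Add $3\eta$ to the first polynomial and $\eta$ to the second, and call the results $S^*$ and $M^*$. Then
$$0\le M\le M^*\le M+2\eta\le S+2\eta\le S^*\le S+4\eta .$$
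A subscript $i$ will denote evaluation at $W_i$. The ratio $Q^*=M^*/S^*$ lies in $[0,1]$, and
$$|Q_i-Q_i^*|=\frac{|Q_i(S_i^*-S_i)-(M_i^*-M_i)|}{S_i^*}\le\frac{4\eta}{S_i+\eta}. \tag{A.2}$$

*Step 2: the event.* Let $\Sigma$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. The bounds $\mathbb Ee^{\Sigma}\le e^{2\mu}$ and $\mathbb Ee^{-\Sigma}\le e^{-\mu/2}$ give
$$\mathbb P(\Sigma>2\mu+x)\le e^{-x},\qquad\mathbb P(\mu>2\Sigma+2x)\le e^{-x}.$$
Given the $W_i$, the indicators $\mathbb 1(i\in R)$ are independent, with means between $e^{-L}S_i$ and $S_i$. There are at most $Kn$ boxes. The family $\mathcal J_B$ has Vapnik-Chervonenkis dimension at most $D$, so it has at most $(n+1)^D$ members.

Take $x=K\Lambda$ and apply a union bound. With probability at least $1-n^{-4}$, every box satisfies $|I_B|\le2Lnh^q+K\Lambda$, hence $\eta|I_B|\lesssim\Lambda$ by (4.2), and also
$$|J\cap R|\le2\sum_{i\in J}S_i+K\Lambda,\qquad\sum_{i\in J}S_i\le K(|J\cap R|+\Lambda)\qquad\text{for all }J\in\mathcal J_B, \tag{A.3}$$
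$$\sum_{i\in I_B\cap R}\frac{\eta}{S_i+\eta}\le2\eta|I_B|+K\Lambda\lesssim\Lambda. \tag{A.4}$$
The rest of the proof takes place on this event.

*Step 3: the auxiliary coordinates.* By (A.3) and $\eta|I_B|\lesssim\Lambda$, we have $\sum_{i\in J}S_i^*\le K(|J\cap R|+\Lambda)$. For large $n$, it follows that $S^*$ satisfies (3.1), and so does $M^*$. Both belong to $\mathcal K_B$. Hence there are $s,s'\in[-1,1]^D$ such that, for $i\in I_B$,
$$\sigma_i:=S_i^*/P_i^+=s^\top X_i>0,\qquad Q_i^*=\frac{s'^\top X_i}{\sigma_i}.$$

The set $J_0=\{i\in I_B:\sigma_i<1/(4D\Lambda)\}$ belongs to $\mathcal J_B$, because $P^+/(4D\Lambda)-S^*$ is polynomial. Using (A.3), and then (3.1) for each $P^k$, we get
$$|J_0\cap R|\le\frac1{2D\Lambda}\sum_{i\in J_0}P_i^++K\Lambda\le\tfrac12(|J_0\cap R|+\Lambda)+K\Lambda .$$
Thus $|J_0\cap R|\lesssim\Lambda$.

Now let $j\notin J_0$ have a donor cell $k\ge0$ levels below $B$. For every $i$ in that cell,
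$$Q_i^*=s'^\top X_i\,\frac{1-(1-\sigma_i/\sigma_j)^{D+1}}{\sigma_i}+Q_i^*\,(1-\sigma_i/\sigma_j)^{D+1}.$$
The first term is a polynomial in $X_i$ of degree at most $D+1$, so $v_j$ annihilates it. Since $|\sigma_i-\sigma_j|\le D2^{-k}$, the second term is at most $(4D^2\Lambda2^{-k})^{D+1}$ in absolute value.

By (P2), at most $K2^{kD}$ subjects have a donor cell $k$ levels below $B$. For $j\in J_0$ we use $|v_j^\top Q^*|\le d+1$. Sum over the $j$ whose donor cell is $B$ or one of its descendants. With (P2), (A.2) and (A.4), this gives
$$\sum_j|v_j^\top Q|\lesssim\sum_{i\in I_B\cap R}|Q_i-Q_i^*|+|J_0\cap R|+\sum_{k\ge0}2^{kD}(\Lambda2^{-k})^{D+1}\lesssim\Lambda^{D+1}. \tag{A.5}$$

*Step 4: summation.* If the donor cell of $j$ has side $h'$ in the $w$ coordinates, then $|u_j^\top\lambda|\lesssim(h')^\alpha$ by (P3) and Taylor's formula. By (A.5), the subjects whose donor cell lies within one of the $(b/h)^q$ boxes contribute at most $K\Lambda^{D+1}b^qh^{\alpha-q}$ to $\Xi$.

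For each dyadic $h'\in(h,b]$, at most $K(b/h')^q$ subjects have a donor cell of side $h'$. They contribute at most
$$Kb^q(h')^{\alpha-q}\le K(1+b^qh^{\alpha-q}),$$
and there are at most $K\Lambda$ such values of $h'$. The subjects taken by the root contribute at most $K$. Finally, $h^{\alpha-q}\asymp n^{1-\theta_1}$ by (4.2). □

We return to (A.1). Put $\xi_k(t)=\sum_{j\in R(t)}\omega_j(t-)\,u_{jk}\,v_j^\top T$. This process is predictable and vanishes for $k\notin R(t)$. By (3.2),
$$-c^\top(\hat V-T)=\sum_k\int_0^1\xi_k\,dN_k^c=I+II+III,$$
where
$$I=\sum_k\int_0^1\xi_k\,(dN_k^c-\lambda_k\,dt),$$
$$II=\int_0^1\sum_j\omega_j\,(u_j^\top\lambda)\,v_j^\top(T-Q)\,dt,\qquad III=\int_0^1\sum_j\omega_j\,(u_j^\top\lambda)(v_j^\top Q)\,dt .$$

The term $I$ is a sum of orthogonal martingales, and $\sum_k\xi_k^2\lesssim|\omega(t-)|_2^2$ by (P2). Lemma A.1 gives $\mathbb E(I^2)\lesssim nb^q$.

For $II$, fix $t$ and condition on the $W_i$ and on the failures and censorings observed up to time $t$. This determines the weights and the contrasts. The $T_i$ with $i\in R(t)$ are then independent, with means $Q_i(t)$. So the integrand has conditional mean zero, and by (P2) its conditional variance is at most $K|\omega(t)|_2^2$. Jensen's inequality in $t$ gives $\mathbb E(II^2)\lesssim nb^q$.

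The integrand of $III$ is at most $|\omega(t)|_m\,\Xi(t)$ in absolute value. For $m\ge4$, the Cauchy-Schwarz inequality and the two lemmas give
$$\mathbb E(III^2)\le K_m\,n^{2/m}\Lambda^{2D+2}(1+nb^qn^{-\theta_1})^2 .$$
Choose $m$ with $2/m<\min(\varepsilon,2\theta_0)$, divide by $(nb^q)^2$, and use (4.2). □

### Proof of Theorem 4.1

Write $\Pi=\Pi_b$ and $\tau=N^{-1/2}$. Since $\theta\le\theta_0$ and $\nu<\beta+1$,
$$b^a\lesssim\tau,\qquad\{\Lambda/(nb^q)\}^{1/2}\lesssim\tau^\nu. \tag{A.6}$$
Let $\Delta=\tau^\beta$ in case (i), and $\Delta=\Lambda^{-\beta/2}$ in case (ii).

*Step 1: coordinates.* Let $\pi_Z$ and $\pi_W$ be orthonormal bases of the two ranges of $\Pi$, with each basis function supported on one cube of side $b$. We identify functions in these ranges with their coefficient vectors. By Assumption 4.1, $|\pi_Z|_2^2$ and $|\pi_W|_2^2$ are bounded by $Kb^{-q}$.

Let $G_Z$, $G_W$ and $G_{WZ}$ be the sample means of $\pi_Z\pi_Z^\top$, $\pi_W\pi_W^\top$ and $\pi_W\pi_Z^\top$. Their expectations are $I$, $I$ and $\Pi A\Pi$. We use the matrix Bernstein inequality [23, Theorem 1.6]. It states that independent centred $d_1\times d_2$ matrices $H_i$, with $\|H_i\|\le\kappa$ and with $\|\sum\mathbb EH_iH_i^\top\|$ and $\|\sum\mathbb EH_i^\top H_i\|$ at most $\sigma^2$, satisfy
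$$\mathbb P\Big(\Big\|\sum_iH_i\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2\sigma^2+2\kappa x/3}\Big).$$
Here $\kappa$ and $\sigma^2$ can be taken of order $1/(nb^q)$. So on an event $\Omega$ of probability at least $1-n^{-2}$, the three matrices are within $K\{\Lambda/(nb^q)\}^{1/2}=o(1)$ of their expectations.

The complement of $\Omega$ contributes $O(1/n)$ to the risk. On $\Omega$, for large $n$, the Gram matrices are invertible, and truncation can only reduce the error because $\|\varphi\|\le L$. On this event, set
$$\tilde A=G_W^{-1/2}G_{WZ}G_Z^{-1/2},\qquad y=G_W^{-1/2}\frac1n\sum_i\pi_W(W_i)\hat V_i,$$
$$x_k=G_Z^{1/2}\hat\varphi_k,\qquad x^\circ=G_Z^{1/2}\Pi\varphi .$$
Extend $\tilde A$ by zero on the orthogonal complement of the range of $\Pi$. Then $\|\tilde A\|\le1$ by the Cauchy-Schwarz inequality, and $\|\tilde A-\Pi A\Pi\|\lesssim\tau^\nu$ by (A.6). The iteration (3.4) reads $x_{k+1}=x_k+\frac12\tilde A^*(y-\tilde Ax_k)$, so that
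$$x_N-x^\circ=-(I-\tfrac12\tilde A^*\tilde A)^Nx^\circ+\tfrac12\sum_{k<N}(I-\tfrac12\tilde A^*\tilde A)^k\tilde A^*(y-\tilde Ax^\circ). \tag{A.7}$$

*Step 2: the bias.* On $L_Z^2\oplus L_W^2$, consider the self-adjoint contractions
$$\mathcal A=\begin{pmatrix}0&A^*\\A&0\end{pmatrix},\qquad\tilde{\mathcal A}=\begin{pmatrix}0&\tilde A^*\\\tilde A&0\end{pmatrix}.$$
The operator $|\mathcal A|$ is block diagonal, with blocks $(A^*A)^{1/2}$ and $(AA^*)^{1/2}$. It differs from $\mathcal A$ by a unitary factor that commutes with it. For any bounded operator $F$ and $0\le t\le s$, the spectral theorem and Hölder's inequality give
$$\|F|\mathcal A|^t\|\le\|F\|^{1-t/s}\,\|F|\mathcal A|^s\|^{t/s}. \tag{A.8}$$
Assumption 4.3 and (A.6) therefore imply
$$\|(I-\Pi)|\mathcal A|^t\|\lesssim\tau^t,\qquad0\le t\le\nu. \tag{A.9}$$
In particular $\|\mathcal A(I-\Pi)\|\lesssim\tau$. Writing $\mathcal A-\Pi\mathcal A\Pi=(I-\Pi)\mathcal A+\Pi\mathcal A(I-\Pi)^2$, we deduce
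$$\|(\mathcal A-\tilde{\mathcal A})|\mathcal A|^t\|\lesssim\tau^{t+1},\qquad0\le t\le\nu-1 .$$

Let $F_k=(I-\frac12\tilde{\mathcal A}^2)^N\tilde{\mathcal A}^k$. We claim that, for each fixed integer $k\ge0$,
$$\|F_k|\mathcal A|^t\|\lesssim\tau^{k+t},\qquad0\le t\le\nu. \tag{A.10}$$
For $t=0$, this follows from $\sup_{x\ge0}x^ke^{-Nx^2/2}\lesssim\tau^k$. If (A.10) holds at some $t\le\nu-1$ for all $k$, then it holds at $t+1$, because
$$\|F_k|\mathcal A|^{t+1}\|=\|F_k\mathcal A|\mathcal A|^t\|\le\|F_{k+1}|\mathcal A|^t\|+\|F_k\|\,\|(\mathcal A-\tilde{\mathcal A})|\mathcal A|^t\| .$$
This gives the case $t=1$. Inequality (A.8) then gives all $t\in[0,1]$, and induction gives all $t\le\nu$.

In case (i), (A.9) and (A.10) at $t=\beta$ yield
$$\|(I-\Pi)\varphi\|+\|(I-\tfrac12\tilde A^*\tilde A)^N\varphi\|\lesssim\Delta. \tag{A.11}$$
In case (ii), let $F$ be $I-\Pi$ or $F_0$, so that $\|F\|\le1$ and $\|F|\mathcal A|\|\lesssim\tau$. Splitting the spectrum of $|\mathcal A|$ at $\sqrt\tau$ gives $\|F\varphi\|\lesssim(1-\log\tau)^{-\beta/2}+\sqrt\tau$. Since $\theta>0$, (A.11) holds again.

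In both cases $\|x^\circ-\varphi\|\lesssim\tau^\nu+\Delta\lesssim\Delta$. Hence the first term of (A.7) has norm $O(\Delta)$.

*Step 3: the noise.* The operator acting on $y-\tilde Ax^\circ$ in (A.7) has norm at most
$$\sup_{0<x\le1}\frac{1-(1-x^2/2)^N}{x}\le\sqrt N .$$
Moreover,
$$G_W^{1/2}(y-\tilde Ax^\circ)=\frac1n\sum_i\pi_W(W_i)(\hat V_i-T_i)+\frac1n\sum_i\pi_W(W_i)\{T_i-\Pi\varphi(Z_i)\}.$$
The vector $\pi_W$ has $Db^{-q}$ coordinates, each supported on one block and bounded by $Kb^{-q/2}$. By Proposition 4.1, the first sum has expected squared norm $O(n^{-2\theta_0}+n^{-2\theta_1+\varepsilon})$. The second sum has mean $\Pi A(I-\Pi)\varphi$, whose norm is $O(\tau\Delta)$ by (A.9) and (A.11). Its total variance is $O(1/(nb^q))$.

Finally, $\hat\varphi_N-\Pi\varphi=G_Z^{-1/2}(x_N-x^\circ)$. Collecting the bounds,
$$\mathbb E\|\hat\varphi-\varphi\|^2\lesssim\Delta^2+N\,(n^{-2\theta_0}+n^{-2\theta_1+\varepsilon}).$$
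We have $Nn^{-2\theta}\asymp\tau^{2\beta}\asymp n^{-2\theta\beta/(\beta+1)}$, which proves the first bound in (i). For the second, take $\varepsilon<2(\theta_1-\theta_0)$. For (ii), take $\varepsilon<2\theta\beta/(\beta+1)$. □

### Proof of Theorem 4.2

Throughout, $(Z,W)$ has the law of Example 1, and $Z$, $T$ and $C$ are independent given $W$. We specify the conditional laws of $T$ and $C$, and then set $\varphi=A^{-1}r$ and $U=T-\varphi(Z)$. Model (1.1) then holds. By (4.1), the source condition amounts to $\|r\|_{H^\rho}\le L$.

**The first term.** This part is the classical argument; compare [8]. Take $\lambda=1$ and a nonzero smooth function $\Psi$ with compact support in $(0,1)^q$. For $\sigma\in\{0,1\}^{b^{-q}}$, indexed by the blocks, let
$$g_\sigma(w)=c\,b^\rho\sum_k\sigma_k\,(\partial_1\Psi)(w/b-k),\qquad S_\sigma(t\mid w)=1-t+6t(1-t)g_\sigma(w).$$
Then $r=\frac12+g_\sigma$. We have $\|g_\sigma\|_{C^\gamma}\lesssim c$ because $\gamma\le\rho$, and $\|g_\sigma\|_{H^\rho}\lesssim c$ by interpolation between integer orders. For a small constant $c$, these laws lie in $\mathcal P$, and the conditional densities of $T$ lie in $[1/2,3/2]$. The Kullback-Leibler divergence between two of the sample laws is at most $Kc^2nb^{2\rho}\lesssim c^2b^{-q}$, even if $T$ is observed.

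The Varshamov-Gilbert bound gives at least $2^{b^{-q}/8}$ vectors $\sigma$ at mutual Hamming distance at least $b^{-q}/8$. For two of them, $g=g_\sigma-g_{\sigma'}$ satisfies $\|g\|\gtrsim cb^\rho$. It also satisfies $\|g\|_{H^{-1}}\lesssim b\|g\|$, since it is the derivative of a function with norm $O(b\|g\|)$. The interpolation inequality $\|g\|^{1+a}\le\|g\|_{H^{-1}}^a\|g\|_{H^a}$ gives $\|g\|_{H^a}\gtrsim cb^{\rho-a}$.

By Fano's inequality [24, Theorem 2.5], the minimax risk is at least a constant times the squared separation, provided the divergences are at most one tenth of the logarithm of the number of alternatives. This holds for small $c$. By (4.1), the resulting bound has order $b^{2(\rho-a)}\asymp n^{-2\theta_0\beta/(\beta+1)}$.

**The second term.** We may assume $\theta_1\le\theta_0$. Then $\alpha+\gamma\le\rho$, since otherwise $\theta_1>\rho/(\rho+q)>\theta_0$. We start with an algebraic lemma.

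**Lemma A.3.** *Let $m\ge1$, $\kappa=3m+1$ and $\varrho>0$. There are $\vartheta\in(0,\varrho]$ and two laws $\mu_0,\mu_1$ of $(x,y)\in[-\varrho,\varrho]^{\kappa}\times[-\varrho,\varrho]^\kappa$ with the following properties.*

*(i) For $\iota=0,1$, we have $\sum_ly_l=\iota\vartheta$ almost surely under $\mu_\iota$.*

*(ii) Every polynomial of degree at most $m$ in the $3\kappa$ quantities $x_l$, $(1-x_l)y_l$ and $y_l^2$ has the same mean under $\mu_0$ and $\mu_1$.*

*Proof.* Let $\mathcal V$ be the finite-dimensional space of these polynomials, viewed as functions of $(x,y)$. We first show that if $F\in\mathcal V$ vanishes on $\{\sum_ly_l=0\}$, then $F=0$. Expand
$$F(x,y)=\sum_{k_1+\dots+k_\kappa\le m}F_k(y)\prod_l(1-x_l)^{k_l}.$$
Each $F_k$ has degree at most $2m$ and vanishes on the hyperplane $\sum_ly_l=0$. It is even in every $y_l$ with $k_l=0$, and there are at least $2m+1$ such indices. So $F_k$ vanishes on $2m+1$ distinct reflections of that hyperplane. Given its degree, it is zero.

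Let $\mu$ be the uniform law on $\{\sum_ly_l=0\}\cap[-\varrho/2,\varrho/2]^{2\kappa}$. By what we have just shown, $\int FF'\,d\mu$ is an inner product on $\mathcal V$. For $\vartheta\le\varrho/2$, let $\mu_1$ be the translate of $\mu$ by $\vartheta$ in the coordinate $y_1$. There is a unique $H_\vartheta\in\mathcal V$ such that
$$\int F\,d\mu_1=\int FH_\vartheta\,d\mu\qquad\text{for all }F\in\mathcal V .$$
It depends continuously on $\vartheta$, and $H_0=1$. For small $\vartheta>0$, it is therefore positive on the support of $\mu$. Take $d\mu_0=H_\vartheta\,d\mu$, which has mass one because $1\in\mathcal V$. □

Fix $\varepsilon>0$ and an integer $m>1/\varepsilon$. For the rest of the proof, put
$$1/h=\lceil n^{(1+\varepsilon)/(\gamma+q)}\rceil,\qquad\eta=h^\gamma .$$
The baseline survivor functions of $T$ and $C$ are
$$S_0(t)=(1-\eta)S_1(t)+\eta(1-t),\qquad G_0(t)=e^{-t},$$
where $S_1$ is the survivor function of a fixed smooth law on $[0,1/2]$. Let $r_0=\int_0^1S_0(t)\,dt$.

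*Step 1: a perturbation in one time window.* In any open subinterval of $(1/2,3/4)$, there are smooth compactly supported functions $\psi$ and $\zeta$ such that
$$\psi'\,(1-\zeta)=0,\qquad\int(1-t)\zeta\,dt=0,\qquad\int(1-t)\psi\,(1-\zeta)\,dt=-1. \tag{A.12}$$
To see this, take $\psi\ge0$ supported in the left half and equal to one on a subinterval. Take $\zeta$ supported in the left half, with values in $[0,1]$, equal to one on the support of $\psi'$ and to zero in the middle of that subinterval. Add to $\zeta$ a multiple of a bump in the right half to obtain the second identity. Rescale $\psi$ to obtain the third.

For small numbers $x$ and $y$, replace $S_0$ and $G_0$ on this window by
$$S=\eta(1-t)\{1-x\zeta-y\psi\,(1-\zeta)\},\qquad G=e^{-t}(1+y\psi). \tag{A.13}$$
These are still survivor functions, and the censoring hazard is $1-y\psi'/(1+y\psi)$. By (A.12), the mean of $T$ changes by exactly $\eta y$.

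The density of $(Y,\delta)$ is $-GS'$ for $\delta=1$ and $-SG'$ for $\delta=0$. It is unchanged outside the window. Inside, it is a linear combination of $1,x,y,xy$ and $y^2$. Evaluate this polynomial at $x=1$. With $\bar S=\eta(1-t)(1-\zeta)$, the first identity in (A.12) gives
$$GS'=e^{-t}\bar S'\,(1-y^2\psi^2),\qquad SG'=-e^{-t}\bar S\,(1-y^2\psi^2).$$
Neither expression has a term linear in $y$, so the coefficients of $y$ and $xy$ are opposite. Consequently,
$$\text{the density of }(Y,\delta)\text{ is an affine function of }x,\ (1-x)y\text{ and }y^2. \tag{A.14}$$

*Step 2: two priors.* Choose $2^q\kappa$ disjoint windows, indexed by a colour in $\{0,1\}^q$ and by $l\le\kappa$. Let $\chi\ge0$ be smooth and supported in $[-3/4,3/4]^q$, with $\sum_{k\in\mathbb Z^q}\chi(\cdot-k)=1$. Let $\bar\chi$ be smooth, with values in $[0,1]$, supported in $(-1,1)^q$ and equal to one on the support of $\chi$.

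Give each $k\in\{0,\dots,1/h\}^q$ the colour $k\bmod2$. The cubes $B_k=hk+(-h,h)^q$ of a given colour are disjoint. Let
$$g(w)=(2\pi)^{-\ell}\cos(2\pi jw_1),\qquad j=\lfloor h^{-(\alpha+\gamma)/\rho}\rfloor\le1/h .$$

Under prior $\iota\in\{0,1\}$, draw vectors $(x^k,y^k)$ independently from the law $\mu_\iota$ of Lemma A.3. For $w\in B_k$, apply (A.13) in the $l$th window of the colour of $k$, with
$$x=\bar\chi(w/h-k)\,x_l^k,\qquad y=h^\alpha g(w)\,\chi(w/h-k)\,y_l^k. \tag{A.15}$$
Keep the baseline elsewhere. For every draw,
$$r(w)=r_0+\eta h^\alpha g(w)\sum_k\chi(w/h-k)\sum_ly_l^k=r_0+\iota\,\vartheta h^{\alpha+\gamma}g(w).$$
Each prior therefore corresponds to a single function $\varphi_\iota$. By (4.1),
$$\|\varphi_1-\varphi_0\|\asymp\vartheta h^{\alpha+\gamma}j^a\asymp\vartheta\,h^{(\alpha+\gamma)\beta/(\beta+1)}. \tag{A.16}$$

We check that these laws lie in $\mathcal P$. In (A.15), the derivatives in $w$ of order $i\le\ell$ are $O(\varrho h^{-i})$ for $x$ and $O(\varrho h^{\alpha-i})$ for $y$. Hence
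$$\|S(t\mid\cdot)-S_0(t)\|_{C^\gamma}\le K\varrho\,\eta h^{-\gamma}=K\varrho,\qquad\|\lambda(t\mid\cdot)-1\|_{C^\alpha}\le K\varrho .$$
Also $\|r\|_{H^\rho}\le1+K\varrho\,h^{\alpha+\gamma}j^\rho\le1+K\varrho$. We fix $\varrho$ small enough, depending on $m$ but not on $n$, for both priors to be supported in $\mathcal P$. This fixes $\vartheta>0$ as well.

*Step 3: distance between the mixtures.* Let $\mathcal R_k$ be the set of observations with $W\in B_k$ and with $Y$ in a window of the colour of $k$. These regions are disjoint, and outside them the density of an observation does not depend on the draw.

Since $\bar\chi=1$ on the support of $\chi$, (A.15) gives
$$(1-x)y=h^\alpha g(w)\chi(w/h-k)\,(1-x_l^k)y_l^k .$$
By (A.14), the density at any point of $\mathcal R_k$ is thus affine in the quantities $x_l^k$, $(1-x_l^k)y_l^k$ and $(y_l^k)^2$. If $\mathcal R_k$ contains at most $m$ observations, its contribution to the likelihood is a polynomial of degree at most $m$ in these quantities. By Lemma A.3, it has the same mean under both priors. The draws are independent across $k$, so the two mixture densities agree on every sample in which no region contains more than $m$ observations.

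Under every law in the construction, $\mathbb P(Y>1/2\mid W)\le\eta$. Each region therefore has probability at most $(2h)^q\eta$. The total variation distance between the mixtures is at most
$$(1+1/h)^q\,\{n(2h)^q\eta\}^{m+1}\lesssim n^{1+\varepsilon}\,n^{-\varepsilon(m+1)}=n^{1-m\varepsilon}\longrightarrow0 .$$

Any estimator defines a test between the mixtures, by choosing the nearer of $\varphi_0$ and $\varphi_1$. For large $n$, the two error probabilities of this test sum to at least $1/2$. The maximal risk of the estimator is then at least $\|\varphi_1-\varphi_0\|^2/16$. By (A.16), this has order $n^{-2(1+\varepsilon)\theta_1\beta/(\beta+1)}$. Since $\varepsilon$ is arbitrary, the theorem is proved. □
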